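\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QR}{\mathbb{Q}}
\renewcommand{\O}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf On the optimal exponent of piecewise affine regression\\ with polyhedral regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To fit a piecewise affine map with $n$ modes to $N$ data in dimension $d$, Lauer's exact algorithm chooses one hyperplane per pair of modes and tests about $N^{dn(n-1)/2}$ classifications. This is wasteful when the regions come from a linear classifier, which has only $\O(dn)$ parameters. We ask whether it is also wasteful for general polyhedral regions, and show that, under the Exponential Time Hypothesis, it is not. For pairwise separated regions, the optimal exponent is $\Theta(dn^2)$ for all $n\geq4$ and $d\geq10$, and the lower bound already applies to deciding whether an exact fit exists. For regions that partition the space, the optimal exponent is $\Theta(n^2)$ in every fixed dimension $d\geq3$, whereas it is $\O(n)$ in the plane. Enumeration can nonetheless be beaten: for pairwise separated regions, a dynamic program asymptotically halves its exponent.
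\end{abstract}

\section{Introduction}

A piecewise affine (PWA) model consists of $n$ affine submodels, each active on a polyhedral region of the regressor space. Identification methods estimate the regions in one of two ways \cite{Paoletti07,Bemporad05}. The first uses a multi-class linear classifier, which selects the largest of $n$ affine scores. This always partitions the space, but it does not yield every polyhedral partition. The second separates each pair of modes by its own hyperplane. This yields every polyhedral partition, but may leave holes between the regions.

Lauer \cite{Lauer15} studied the global minimization of the error with linear classifiers. He proved it NP-hard and, for $N$ points in general position in dimension $d$, reduced it to testing $\O(N^{dn(n-1)/2})$ classifications. For linear classifiers, the quadratic exponent is avoidable: the standard arrangement argument in parameter space, used for instance in \cite{Inaba94}, gives $N^{\O(dn)}$. However, Lauer's enumeration treats the $n(n-1)/2$ hyperplanes as independent, so it runs through all classifications of the second kind. This leads to our question. \emph{When the regions are general polyhedra, does an exact algorithm have to pay for every pair of modes?}

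The closest result is a count. Alon and Onn \cite{Alon99} proved that the maximal number of partitions of $N$ points into $n$ classes with disjoint convex hulls is $\Theta(N^{dn(n-1)/2})$ for $d\geq3$, and $\Theta(N^{6n-12})$ for $d=2$, $n\geq3$. This constrains only the algorithms that list all classifications, and we will see that listing is not optimal. Conditional lower bounds for related problems concern either the dimension, for one or two hyperplanes \cite{Giannopoulos09,Munteanu26}, or the number of clusters in low dimension \cite{CohenAddad18,Bentert25}. The exponents in these bounds are at most linear in the number of classes. We know of no earlier lower bound for PWA regression with an exponent superlinear in $n$.

\paragraph*{Contribution}
Section~\ref{sec:problem} states two versions of the problem, with and without holes. Under the Exponential Time Hypothesis, Sect.~\ref{sec:pair} shows that the first requires an exponent $\Omega(dn^2)$ for $d\geq10$. Section~\ref{sec:part} shows, by a different reduction, that the second requires an exponent $\Omega(n^2)$ already for $d=3$. Section~\ref{sec:algo} gives upper bounds of matching order, including an algorithm for the first version with an exponent of about $dn^2/4$. Section~\ref{sec:conclusions} lists what remains open.

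\paragraph*{Notations}
We write $\overline{\g x}=[\g x^T,1]^T$, $(u)_+=\max\{u,0\}$, and $\|\cdot\|$ for the maximum norm. The vectors $\g e_i$ form the canonical basis and $\g 1$ is their sum. The integers $n$ and $d$ are fixed, so algorithms and multiplicative constants may depend on them. The constants $c$ and $\delta_0$, and those hidden in the exponents $\O(n)$ and $\O(dn^2)$, do not.

\section{Problem formulation}
\label{sec:problem}

\begin{definition}[Pairwise rule]
A \emph{pairwise rule} is a family of nonzero affine functions $h_{jk}=-h_{kj}$ on $\R^d$, indexed by pairs of distinct modes $j,k\in\{1,\dots,n\}$. Its \emph{regions} are the disjoint open polyhedra
$$
R_j=\{\g x\in\R^d : h_{jk}(\g x)>0\ \mbox{ for all } k\neq j\}.
$$
The rule is \emph{complete} if the closures of its regions cover $\R^d$.
\end{definition}

Complete rules describe exactly the partitions of $\R^d$ into at most $n$ convex pieces \cite{Leon15}. Linear classifiers are the special case $h_{jk}=h_j-h_k$, after a small change of the offsets that removes ties at the data points. Let $\ell$ be a nonnegative loss function.

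\begin{problem}[PWA regression with pairwise separated regions]\label{pb:pair}
Given $\{(\g x_i,y_i)\}_{i=1}^N\in(\QR^d\times\QR)^N$, minimize the error
$$
\sum_{j=1}^n\ \sum_{i:\ \g x_i\in R_j}\ell(y_i-\g w_j^T\overline{\g x}_i)
$$
over $\g w_1,\dots,\g w_n\in\QR^{d+1}$ and over the pairwise rules whose regions contain all the $\g x_i$.
\end{problem}

\begin{problem}[PWA regression with a polyhedral partition]\label{pb:part}
Solve Problem~\ref{pb:pair} with the rule required to be complete.
\end{problem}

A solution is reported as a classification of the data together with the vectors $\g w_j$. We denote by $L$ the bit length of the input. The lower bounds rest on the following standard hypothesis.

\begin{assumption}[Exponential Time Hypothesis]\label{ass:eth}
For some $\delta>0$, 3-SAT with $M$ variables cannot be solved in time $\O(2^{\delta M})$.
\end{assumption}

Combine the sparsification lemma \cite{IPZ01} with the classical reductions from 3-SAT \cite{GJS76,CLRS}. Assumption~\ref{ass:eth} then gives a constant $\delta_0>0$ such that neither of the following can be solved in time $\O(2^{\delta_0M})$:
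\begin{itemize}
\item 3-coloring of graphs with $M$ vertices and maximum degree at most $4$;
\item Subset Sum with at most $M$ integers of at most $M$ bits.
\end{itemize}

\section{Hardness for pairwise separated regions}
\label{sec:pair}

\begin{theorem}\label{thm:pair}
Under Assumption~\ref{ass:eth}, there is $c>0$ with the following property. Let $n\geq4$, $d\geq10$ and $\ell(e)=0\Leftrightarrow e=0$. If an algorithm decides in time $\O(L^\gamma)$, $\gamma\geq1$, whether zero error is attainable in Problem~\ref{pb:pair}, then $\gamma\geq c\,dn^2$. This holds even for data with entries of $\O(\log N)$ bits.
\end{theorem}

The bound therefore also applies to approximating the error within any factor. The idea is to store $\Omega(d)$ integers in the slopes of each of $\Omega(n^2)$ hyperplanes. A data point placed where three modes compete then imposes a clause on two hyperplanes that share a mode. The following problem captures this pattern of constraints.

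\begin{problem}[Grid of clauses]\label{pb:grid}
Let $m$ and $k$ be fixed. Each cell $e$ of an $m\times m$ grid holds an unknown $\g\xi_e\in\{0,\dots,W\}^k$. Given $W\geq2$ and a list of clauses
\begin{equation}\label{eq:clause}
(\g z_1^T\g\xi_e\leq\alpha)\ \vee\ (\g z_2^T\g\xi_{e'}\leq\beta),
\end{equation}
decide whether they can all be satisfied. In each clause, the cells $e,e'$ lie in a common row or column and may be equal, and all coefficients are integers in $[-W,W]$.
\end{problem}

The next proof uses the technique of routing a sparse instance through a fixed constraint graph, as in \cite{Marx10}.

\begin{proposition}\label{prop:grid}
Let $k=2r$. The 3-coloring of a graph with $M$ vertices and maximum degree at most $4$ reduces, in time $W\,\mathrm{poly}(M)$, to Problem~\ref{pb:grid} with $W=\O(3^{10M/(rm^2)})$ and $\O(W)$ clauses.
\end{proposition}

\begin{proof}
We give each vertex $\nu$ a row $i(\nu)$ and a column $j(\nu)$, and store its color in cell $(i(\nu),j(\nu))$. For each neighbor $\nu'$ of $\nu$, we store a copy of this color in cell $(i(\nu),j(\nu'))$. The copy must equal the color of $\nu$, stored in the same row. It must differ from the color of $\nu'$, stored in the same column.

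Spread the vertices evenly over the rows, so that each row stores at most $5\lceil M/m\rceil$ colors. The \emph{type} of a vertex is the multiset of the rows of that vertex and of its neighbors. There are $\O(1)$ types. Spread the vertices of each type evenly over the columns. Each cell then receives a fraction $1/m$ of the load of its row, up to $\O(1)$, hence at most $5M/m^2+\O(1)$ colors.

Split the colors of each cell into $r$ groups of nearly equal size. Encode each group by an integer $s\in\{1,\dots,K\}$, where $K=\O(3^{5M/(rm^2)})$. Reserve two coordinates $(s,s')$ of the unknown of the cell for this group. Impose $1\leq s\leq K$ and the clauses
$$
(s\leq t-1)\vee(s'\geq t^2),\qquad (s\geq t+1)\vee(s'\leq t^2),\qquad t=1,\dots,K,
$$
which together say that $s'=s^2$. The condition $s\neq t$ is now the linear inequality $2ts-s'\leq t^2-1$. One clause can thus forbid any value of a group, or any pair of values of two groups in a common row or column. There are $\O(1)$ groups, so $\O(K^2)$ clauses express all the conditions on the colors. Take $W=2K^2$.
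\end{proof}

Call a labeling of points by modes \emph{weakly separable} if, for all modes $a\neq b$, some nonzero affine function is nonnegative on the points labeled $a$ and nonpositive on those labeled $b$.

\begin{proposition}\label{prop:points}
Let $n\geq4m$ and $d\geq2k+6$. From an instance of Problem~\ref{pb:grid} with $\O(W)$ clauses, one can compute in time $W\,\mathrm{polylog}(W)$ a list of $\Theta(W)$ points of $\QR^{d-1}$, some of them labeled by modes, and cubes $Q_1,\dots,Q_n\subset\R^{d-1}$. All are described by numbers of $\O(\log W)$ bits, and the following holds.
\begin{itemize}
\item[(i)] If the instance is satisfiable, there is a pairwise rule on $\R^{d-1}$, with coefficients of $\O(\log W)$ bits, whose regions contain all the points, agree with the labels and satisfy $Q_a\subset R_a$.
\item[(ii)] If the labels extend to a weakly separable labeling of all the points, the instance is satisfiable.
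\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: attaching the unknowns to pairs of modes.}
Introduce two copies $\g\xi'_{ij},\g\xi''_{ij}$ of each unknown $\g\xi_{ij}$. For each coordinate $\xi$ of an unknown and the matching coordinate $\tilde\xi$ of either copy, add the clauses
\begin{equation}\label{eq:comb}
(\xi\leq t)\vee(\tilde\xi\geq t+1),\qquad(\xi\geq t+1)\vee(\tilde\xi\leq t),\qquad t=0,\dots,W-1.
\end{equation}
For integers in $[0,W]$, they say that $\xi=\tilde\xi$. We can therefore write every clause, including those in \eqref{eq:comb}, on a pair $(\g\xi_{ij},\g\xi'_{ij'})$ or on a pair $(\g\xi_{ij},\g\xi''_{i'j})$.

Name $4m$ of the modes $A_i,A'_i,B_j,B'_j$, for $1\leq i,j\leq m$. Define vectors $\g\zeta_{ab}=-\g\zeta_{ba}$ in $\R^k\times\R^k\times\R^{d-6-2k}$ by
$$
\g\zeta_{A_iB_j}=(\g\xi_{ij},\g0,\g0),\qquad
\g\zeta_{A_iB'_j}=(\g0,\g\xi'_{ij},\g0),\qquad
\g\zeta_{A'_iB_j}=(\g0,\g\xi''_{ij},\g0),
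$$
and $\g\zeta_{ab}=\g0$ for the remaining pairs. The instance becomes a system on the integer vectors $\g\zeta_{ab}$. It consists of \emph{bounds}, which confine each coordinate to $[0,W]$, $[-W,0]$ or $\{0\}$, and of clauses
\begin{equation}\label{eq:zclause}
(\g\zeta_{ab}^T\g z\leq\alpha)\ \vee\ (\g\zeta_{ca}^T\g z\leq\beta).
\end{equation}
For a clause \eqref{eq:clause} on $(\g\xi_{ij},\g\xi'_{ij'})$, we take $(a,b,c)=(A_i,B_j,B'_{j'})$ and $\g z=(\g z_1,-\g z_2,\g0)$. For a clause on $(\g\xi_{ij},\g\xi''_{i'j})$, we take $(a,b,c)=(B_j,A_i,A'_{i'})$ and $\g z=(-\g z_1,\g z_2,\g0)$.

\emph{Step 2: a fixed rule on $\R^5$.}
For $a\in\{1,\dots,n\}$ and $\g u\in\R^5$, let $f_a(\g u)=-a^6+\sum_{s=1}^5u_sa^s$. Let $T=\{t_1,t_2,t_3\}$ be a set of one to three modes, listed with repetitions if needed. Let $\g p_T$ collect the coefficients of degrees $1$ to $5$ of $-\prod_i(t-t_i)^2$. At $\g p_T$, the $f_a$ with $a\in T$ are equal and exceed the others by at least $1$.

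Define $g_{ab}=-g_{ba}$ as follows. If $(a,b)$ is of the form $(A_i,A'_{i'})$ or $(B_j,B'_{j'})$, then $g_{ab}=f_a-f_b+\lambda$. For the remaining pairs, $g_{ab}=f_a-f_b$. Fix a small rational $\lambda\in(0,1)$. Near $\g p_{\{a,b\}}$, the hyperplane $g_{ab}=0$ then contains a set $P_{ab}=P_{ba}$ of five affinely independent rational points at which $g_{al},g_{bl}>0$ for all $l\notin\{a,b\}$. For a triple $(a,b,c)$ of \eqref{eq:zclause}, we have at $\g p_{\{a,b,c\}}$
\begin{equation}\label{eq:triple}
g_{ab}=g_{ca}=0,\qquad g_{bc}>0,\qquad g_{al},g_{bl}>0\quad(l\notin\{a,b,c\}).
\end{equation}
The gradients of $g_{ab}$ and $g_{ca}$ are independent, since no three points of the moment curve are collinear. Finally, fix rational vectors $\g v_{ab}=-\g v_{ba}$ such that $g_{ab}$ has slope $1$ along $\g v_{ab}$.

\emph{Step 3: the points.}
Let $\sigma=1/(CW)$ and $\epsilon=\sigma^2$, where $C$ is a large integer constant. The constants in $\O(\cdot)$ in the estimates below do not depend on $C$. We work in $\R^5\times\R^{d-6}$.

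For each ordered pair $(a,b)$, write the bounds on $\g\zeta_{ab}$ as inequalities $\g\zeta_{ab}^T\g z\leq\alpha$ with $\g z=\pm\g e_s$. Add the trivial inequality with $(\g z,\alpha)=(\g0,0)$. For each of these inequalities and each $\g p\in P_{ab}$, create the point
\begin{equation}\label{eq:labeled}
(\g p-\epsilon(\alpha+\sigma)\g v_{ab},\ \epsilon\g z),\qquad\mbox{labeled } b.
\end{equation}
For each clause \eqref{eq:zclause}, create an unlabeled point $(\g u,\epsilon\g z)$, where $\g u=\g p_{\{a,b,c\}}+\O(\epsilon W)$ solves
$$
g_{ab}(\g u)=-\epsilon(\alpha+\sigma),\qquad g_{ca}(\g u)=-\epsilon(\beta+\sigma).
$$
Let $Q_a$ be the cube of radius $\epsilon$ centered at $(\g p_{\{a\}},\g0)$.

Each point or cube lies within $\O(\epsilon W)$ of a point $(\g p,\g0)$, where $\g p$ is the fixed point of Step 2 used to define it. Consider any functions of the form
\begin{equation}\label{eq:form}
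h_{ab}(\g u,\g z)=g_{ab}(\g u)+\g\zeta_{ab}^T\g z+\O(\epsilon\sigma),\qquad\|\g\zeta_{ab}\|\leq W+1 .
\end{equation}
On that point or cube, $h_{ab}$ differs from $g_{ab}(\g p)$ by $\O(\epsilon W^2)=\O(C^{-2})$. For large $C$, it thus has the sign of $g_{ab}(\g p)$ whenever $g_{ab}(\g p)\neq0$. We call these the \emph{fixed signs}.

\emph{Step 4: proof of (i).}
Given an integer solution, let $h_{ab}(\g u,\g z)=g_{ab}(\g u)+\g\zeta_{ab}^T\g z$. The fixed signs give $Q_a\subset R_a$. At the point \eqref{eq:labeled}, $h_{ab}=\epsilon(\g\zeta_{ab}^T\g z-\alpha-\sigma)<0$, so by the fixed signs this point lies in $R_b$. At the point of a clause,
\begin{equation}\label{eq:values}
h_{ab}=\epsilon(\g\zeta_{ab}^T\g z-\alpha-\sigma),\qquad h_{ca}=\epsilon(\g\zeta_{ca}^T\g z-\beta-\sigma).
\end{equation}
If the first inequality of the clause holds, then $h_{ab}<0$, and \eqref{eq:triple} places the point in $R_b$. Otherwise, $h_{ab}>0$ by integrality and $h_{ca}<0$, so the point lies in $R_a$.

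\emph{Step 5: proof of (ii).}
Let $h_{ab}=-h_{ba}$ be weakly separating functions, and now let $\g\zeta_{ab}$ denote the gradient of $h_{ab}$ in $\g z$. For $\g p\in P_{ab}$, the points $(\g p+\epsilon\sigma\g v_{ab},\g0)$ and $(\g p-\epsilon\sigma\g v_{ab},\g0)$ have labels $a$ and $b$. The slope of $h_{ab}$ along $\g v_{ab}$ is thus nonnegative. If it were zero, $h_{ab}(\cdot,\g0)$ would vanish on $P_{ab}$, hence everywhere. The points \eqref{eq:labeled} with $\g z=\pm\g e_s$ would then force $h_{ab}=0$, which is excluded.

Scale $h_{ab}$ so that this slope is $1$. Then $h_{ab}(\cdot,\g0)-g_{ab}$ is constant along $\g v_{ab}$ and at most $\epsilon\sigma$ in absolute value on $P_{ab}$. It is therefore $\O(\epsilon\sigma)$ on any fixed bounded set. By the points \eqref{eq:labeled}, the real vectors $\g\zeta_{ab}$ satisfy their bounds up to $\O(\sigma)$. Hence \eqref{eq:form} holds.

By \eqref{eq:triple} and the fixed signs, the point of a clause has label $b$ or $a$. So $h_{ab}\leq0$ or $h_{ca}\leq0$ there. Since \eqref{eq:values} holds up to $\O(\epsilon\sigma)$, all clauses and bounds are satisfied up to some $\sigma'=\O(\sigma)$.

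If one of the two coordinates in \eqref{eq:comb} lay in $(t+\sigma',t+1-\sigma')$, the other would be both at least $t+1-\sigma'$ and at most $t+\sigma'$. So every coordinate is within $\sigma'$ of an integer. After rounding, each bound and one inequality of each clause hold up to $(1+2kW)\sigma'$, which is less than $1$ for large $C$. By integrality, they hold exactly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Let $m=\lfloor n/4\rfloor\geq n/7$ and $r=\lfloor(d-6)/4\rfloor\geq d/13$. Apply Propositions~\ref{prop:grid} and~\ref{prop:points} to a graph, and append a last coordinate $t$ to the regressors. The data are as follows.
\begin{itemize}
\item An unlabeled point $\g x$ gives the regressor $(\g x,0)$ with output $0$.
\item A point $\g x$ labeled $a$ gives the regressors $(\g x,1)$ and $(\g x,-1)$ with outputs $a$ and $-a$.
\item Each mode $a$ gets $dn+1$ regressors in general position in $Q_a\times[-1,1]$, taken on a scaled moment curve, with outputs $at$.
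\end{itemize}
If the graph is 3-colorable, the rule from (i), extended independently of $t$, attains zero error with the submodels $y=at$.

Conversely, suppose the error is zero. Among the $dn+1$ regressors of mode $a$, some $d+1$ share a region, whose submodel must be $y=at$. These $n$ submodels are distinct, so we may number the regions such that $R_a$ has submodel $y=at$. For a point $\g x$ labeled $a$, both $(\g x,1)$ and $(\g x,-1)$ must lie in $R_a$, and so does $(\g x,0)$ by convexity. Restricting the rule to $t=0$ and applying (ii) shows that the graph is 3-colorable.

Since $N=\Theta(W)$ and $L=\O(W\log W)$, the algorithm decides 3-colorability in time $3^{10\gamma M/(rm^2)}\mathrm{poly}(M)$. Thus $\gamma\geq\delta_0rm^2/(10\log_23)$.
\end{proof}

These data are not in general position, as assumed in \cite{Lauer15}. That assumption does not make the problem easier.

\begin{corollary}\label{cor:general}
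Under Assumption~\ref{ass:eth}, for the squared or absolute loss, the bound $\gamma\geq c\,dn^2$ of Theorem~\ref{thm:pair} also holds for algorithms that solve Problem~\ref{pb:pair} only when no hyperplane contains $d+1$ regressors.
\end{corollary}

\begin{proof}
Following \cite{Emiris95}, move each $\g x_i$ by $\eta(i,i^2,\dots,i^d)$, where $\eta=W^{-C'}$ for a large constant $C'$. The orientation determinant of any $d+1$ regressors is a polynomial in $\eta$. Its coefficients have $\O(\log W)$ bits, and the leading one is a nonzero Vandermonde determinant. So it does not vanish for large $C'$.

Call a quantity \emph{negligible} if it is at most $\eta W^{\O(1)}$, with an exponent independent of $C'$. If the graph is 3-colorable, the rule above has margin $W^{-\O(1)}$ and classifies the moved points as before. The error is then at most $N\ell(n\eta N^d)$.

Conversely, suppose the error is at most this value. All residuals are then negligible. By the same pigeonhole argument, the submodels differ negligibly from the maps $y=at$, so the regressors coming from labeled points lie in the correct regions. Scale each $h_{ab}$ so that its coefficient vector has norm $1$. It separates the two classes of \emph{unmoved} regressors up to a negligible violation. The least violation under this normalization is the value of a linear program of fixed dimension with entries of $\O(\log W)$ bits, once we fix which coefficient equals $\pm1$. That value is either $0$ or at least $W^{-\O(1)}$, so it is $0$.

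The unmoved regressors are thus weakly separable. No separating function is a multiple of $t$, because each class has points at $t=1$ and at $t=-1$. We can therefore restrict to $t=0$ and apply Proposition~\ref{prop:points}(ii).
\end{proof}

\section{Hardness for polyhedral partitions in dimension three}
\label{sec:part}

The rules of Sect.~\ref{sec:pair} leave holes, so they say nothing about Problem~\ref{pb:part}. We now use the absence of holes as the source of hardness.

\begin{theorem}\label{thm:part}
Under Assumption~\ref{ass:eth}, there is $c>0$ with the following property. Let $n\geq11$, $d\geq3$, and let $\ell$ be the squared or absolute loss. If an algorithm solves Problem~\ref{pb:part} in time $\O(L^\gamma)$, $\gamma\geq1$, then $\gamma\geq c\,n^2$.
\end{theorem}

We build a partition with $\Omega(n^2)$ walls whose displacements are, to first order, subject to a single linear equation. Each wall then selects one term of a Subset Sum instance.

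Let $m$ be the largest even integer with $3m+5\leq n$, so that $m\geq n/8$. The first three coordinates are denoted $(u,v,z)$. For $d>3$, the sets below are multiplied by $\R^{d-3}$ and points of $\R^3$ are padded with zeros.

\subsection{A family of partitions}

Let $K=2m^2$. Let $V$ be the interior of the convex hull of the points $(v,z)=(j,16Kj^2)$, $j=-1,\dots,m+1$. The prism $\Omega=(-1,m+1)\times V$ has $m+5$ facets. Sorting the points outside it by the first facet inequality they violate gives $m+5$ convex regions. Split these further into $n-2m$ nonempty \emph{outer regions}, which stay fixed.

For $1\leq j\leq m$, let $q_j=z-16K(2jv-j^2)$, so that $q_j\geq16K(v-j)^2$ on $\Omega$. Let $\kappa_{ij}=2$ if $j\in\{i,i+1\}$ and $\kappa_{ij}=1$ otherwise. Define
\begin{align*}
g_i&=u-i+\psi_i(v,z), && 1\leq i\leq m-1,\\
f_{ij}&=q_j-K+a_j+b_ju+\sum_{k=1}^i(\kappa_{kj}+\mu_{kj})\,g_k, && 0\leq i\leq m-1,\quad 1\leq j\leq m.
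\end{align*}
The parameter $\g\theta$ collects the coefficients of the affine functions $\psi_i$ and the numbers $a_j,b_j,\mu_{kj}$. Omitting the conditions on $g_0$ and $g_m$, set
\begin{align*}
A_i&=\{\g x\in\Omega: g_i>0>g_{i+1},\ f_{ij}>0\mbox{ for all }j\},&&0\leq i\leq m-1,\\
B_j&=\{\g x\in\Omega: f_{ij}<0\mbox{ for all }i\},&&1\leq j\leq m.
\end{align*}
Thus the prism is cut into $m$ slabs, and a convex region $B_j$ is carved out of all the slabs along each of $m$ edges.

For small $\g\theta$, these sets and the outer regions form a convex partition. Indeed, $g_1>\dots>g_{m-1}$ on $\Omega$, and $f_{ij}=\max_kf_{kj}$ on the slab $g_i>0>g_{i+1}$. Up to boundaries, this slab is therefore covered by $A_i$ and the $B_j$. The $B_j$ are disjoint, since $f_{0j}<0$ implies $q_j<2K$ and hence $|v-j|<1/2$.

We call the partition at $\g\theta=\g0$ the \emph{reference partition}. In the plane $v=j$, the boundary of its region $B_j$ contains the points
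$$
\g r_j(u)=\Big(u,\ j,\ 16Kj^2+K-\sum_{k=1}^{m-1}\kappa_{kj}(u-k)_+\Big),\qquad0\leq u\leq m.
$$
They lie in $\Omega$, because the sum belongs to $[0,K)$.

We measure the walls along \emph{probes}. A probe consists of a center, a direction and one of the functions above, as follows.
\begin{center}
\begin{tabular}{lllll}
center & direction & function & negative side & positive side\\\hline
$(i,0,1)$ and $(i,0,2)$ & $u$ & $g_i$ & $A_{i-1}$ & $A_i$\\
$\g r_j(0)$ & $z$ & $f_{0j}$ & $B_j$ & $A_0$\\
$\g r_j(m)$ & $z$ & $f_{m-1,j}$ & $B_j$ & $A_{m-1}$\\
$\g r_j(i+1/2)$ & $z$ & $f_{ij}$ & $B_j$ & $A_i$
\end{tabular}
\end{center}
Near each center, the reference partition consists of the two listed regions only. At $\g\theta=\g0$, the function vanishes at the center and has slope $1$ along the probe.

Let $\Phi(\g\theta)$ list, for all probes, the offset from the center at which the function vanishes. The map $\Phi$ is smooth near $\g0$, and $\Phi(\g0)=\g0$. Let $E$ be the space of offset vectors $\g s$ that are zero except on the $m^2$ probes of the last row, where their entries are denoted $s_{ij}$. On $E$, define
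$$
\Gamma(\g s)=\sum_{i=0}^{m-1}\sum_{j=1}^m\frac{(-1)^{i+j}}{j}\,s_{ij}.
$$

\begin{proposition}\label{prop:equation}
There are $C,\eta>0$ such that, for all $\g s\in E$ with $\|\g s\|\leq\epsilon\leq\eta$:
\begin{itemize}
\item[(i)] if $\Gamma(\g s)=0$, then $\|\Phi(\g\theta)-\g s\|\leq C\epsilon^2$ for some $\g\theta$ with $\|\g\theta\|\leq C\epsilon$;
\item[(ii)] if $\|\g\theta\|\leq\eta$ and $\|\Phi(\g\theta)-\g s\|\leq\delta\leq\epsilon$, then $|\Gamma(\g s)|\leq C(\delta+\epsilon^2)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $J$ be the differential of $\Phi$ at $\g0$. Each entry of $-J\g\theta$ is the first-order variation of the function of a probe at its center. We solve $J\g\theta=\g s$ for $\g s\in E$.

The probes of the first row require $\psi_k(0,1)=\psi_k(0,2)=0$, that is, $\psi_k=\tau_kv$ for some $\tau_k$. Write $s_j(u)$ for the entry of $\g s$ at $\g r_j(u)$, where $u\in X=\{0,\frac12,\frac32,\dots,m-\frac12,m\}$. The other equations read
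\begin{equation}\label{eq:linearized}
-s_j(u)=\chi_j(u)+j\sum_{1\leq k<u}\kappa_{kj}\tau_k,\qquad
\chi_j(u)=a_j+b_ju+\sum_{k=1}^{m-1}\mu_{kj}(u-k)_+ .
\end{equation}
Consider the linear form on $\R^X$
$$
\Lambda(\chi)=\chi(m)-\chi(0)+2\sum_{i=0}^{m-1}(-1)^i\chi(i+\tfrac12).
$$
We have $2\chi_j(i+\frac12)=\chi_j(i)+\chi_j(i+1)$. Since $m$ is even, this gives $\Lambda(\chi_j)=0$. It also shows that the values of $\chi_j$ on $X$ determine its $m+1$ parameters. As $|X|=m+2$, these values range over all of $\ker\Lambda$.

On the indicator function of $\{u>k\}$, the form $\Lambda$ equals $(-1)^k$. So \eqref{eq:linearized} has a solution $\chi_j$, necessarily unique, if and only if
\begin{equation}\label{eq:tau}
-\frac{\Lambda(s_j)}{j}=\sum_{k=1}^{m-1}(-1)^k\tau_k\,\kappa_{kj}.
\end{equation}
The $m-1$ vectors $(\kappa_{kj})_j=\g1+\g e_k+\g e_{k+1}$ are orthogonal to $((-1)^j)_j$. Those with odd $k$ sum to $(m/2+1)\g1$, so their span contains every $\g e_k+\g e_{k+1}$. They thus form a basis of the hyperplane orthogonal to $((-1)^j)_j$. Hence the equations \eqref{eq:tau} for $1\leq j\leq m$ have a solution, necessarily unique, if and only if $\sum_j(-1)^j\Lambda(s_j)/j=2\Gamma(\g s)$ vanishes.

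We have shown that $J$ is injective and that its range meets $E$ exactly in $\ker\Gamma$. For (i), solve $J\g\theta=\g s$ and use $\Phi(\g\theta)=J\g\theta+\O(\|\g\theta\|^2)$. For (ii), injectivity gives $\|\g\theta\|=\O(\|\Phi(\g\theta)\|)=\O(\epsilon)$ when $\eta$ is small. Then $\g s=J\g\theta+\O(\delta+\epsilon^2)$. The claim follows because $\Gamma$ extends to a linear form that vanishes on the range of $J$.
\end{proof}

\subsection{Confining a partition to the family}

Number the reference regions $R^0_1,\dots,R^0_n$. The \emph{marked points} are the probe centers and the points $\g r_j(i)$, $1\leq i\leq m-1$. At the latter, exactly three regions meet, namely $A_{i-1}$, $A_i$ and $B_j$. Around each marked point, fix a closed ball that meets the closure of a reference region only if that closure contains the point.

\begin{proposition}\label{prop:anchors}
For every $\eta>0$, there are finite sets $Z_l\subset R^0_l\cap\QR^d$ such that every complete rule with $Z_l\subset R_l$ for all $l$ has the following properties.
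\begin{itemize}
\item[(i)] The ball of a probe meets only the two regions listed for that probe.
\item[(ii)] Along each probe, the function of the rule separating these two regions, oriented as in the table, is strictly increasing. The offsets of the zeros form the vector $\Phi(\g\theta)$ for some $\g\theta$ with $\|\g\theta\|\leq\eta$.
\end{itemize}
\end{proposition}

\begin{proof}
Enumerate the rational points of each $R^0_l$. If the statement fails, there is a sequence of complete rules that violate it, the $t$th of which classifies the first $t$ points of every $R^0_l$ correctly. Normalize the functions of these rules and pass to a subsequence along which they converge to nonzero functions $h^\infty_{ll'}$.

The function $h^\infty_{ll'}$ is nonnegative on $R^0_l$ and nonpositive on $R^0_{l'}$, and strictly so because these sets are open. The convex set $\{h^\infty_{ll'}\geq0\ \forall l'\neq l\}$ thus contains $R^0_l$ and misses the other reference regions. It is therefore the closure of $R^0_l$. By compactness, a marked ball that misses this closure also misses the closure of $R_l$ for large $t$. This gives (i).

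Two regions that share a wall have only one separating hyperplane. So, after positive scaling, the functions $g'_i$ and $f'_{ij}$ of the $t$th rule for the pairs $(A_i,A_{i-1})$ and $(A_i,B_j)$ converge to $g_i$ and $f_{ij}$ at $\g\theta=\g0$. In particular, they increase along their probes for large $t$.

On the two-dimensional plane $v=j$ of $\R^3$, the functions $f'_{i-1,j}$, $g'_i$ and $1$ form a basis of the affine functions. Hence, on this plane,
$$
f'_{ij}=\alpha f'_{i-1,j}+\beta g'_i+\omega,\qquad(\alpha,\beta,\omega)\to(1,\kappa_{ij},0).
$$
Consider the point of the plane where $\alpha f'_{i-1,j}=\beta g'_i=-\omega/3$, so that $f'_{ij}=\omega/3$. It tends to $\g r_j(i)$.
\begin{itemize}
\item If $\omega>0$, the signs of $f'_{i-1,j}$, $g'_i$, $f'_{ij}$ exclude it from the closed regions of the modes $A_{i-1}$, $A_i$, $B_j$, respectively.
\item If $\omega<0$, they exclude it from those of $B_j$, $A_{i-1}$, $A_i$, respectively.
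\end{itemize}
No other closed region meets the ball of $\g r_j(i)$. Completeness thus forces $\omega=0$ for large $t$.

Now scale $g'_i$ to have coefficient $1$ in $u$. Its restriction to $\R^3$ defines $\psi_i$. Scale $f'_{0j}$ to have coefficient $1$ in $z$. Its restriction to $v=j$ defines $a_j$ and $b_j$. Scale $f'_{1j},f'_{2j},\dots$ in turn so that $\alpha=1$, and let $\mu_{ij}=\beta-\kappa_{ij}$. The resulting $\g\theta$ tends to $\g0$, and its functions $g_i,f_{ij}$ agree with $g'_i,f'_{ij}$ on their probes. So (ii) also holds for large $t$, a contradiction.
\end{proof}

\subsection{Reduction from Subset Sum}

The reduction borrows two devices. Subset Sum is split into lists as in the $k$-SUM lower bound of \cite{Patrascu10}. An element of a list is selected by passing between two close points with different labels, as done for a single hyperplane in \cite{Munteanu26}.

\begin{proof}[Proof of Theorem~\ref{thm:part}]
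Split the integers of a Subset Sum instance into $m^2$ groups of nearly equal size. Let $S_{ij}$ be the set of subset sums of group $(i,j)$, and subtract the required total from all elements of one of these sets. We must decide whether some choice of $t_{ij}\in S_{ij}$ sums to zero. Each set has $\O(2^{M/m^2})$ elements, bounded in absolute value by an integer $U=2^{\O(M)}$.

\emph{The data.}
Take $C,\eta$ from Proposition~\ref{prop:equation}, with $C$ an integer, and the sets $Z_l$ from Proposition~\ref{prop:anchors}. Enlarge each $Z_l$ so that it contains $dn+1$ points in general position. For a large integer constant $C_1$, let
$$
\rho=\frac1{C_1U^2},\qquad\epsilon=mU\rho,\qquad\delta=2C\epsilon^2.
$$
Then $2\delta<\rho\leq\epsilon$ and $C(\delta+\epsilon^2)<\rho$, and $\epsilon$ is below any prescribed constant.

The probe at $\g r_j(i+\frac12)$ receives the \emph{targets} $(-1)^{i+j}j\rho t$, $t\in S_{ij}$. Every other probe receives the single target $0$. For each target $s$, place two regressors on the probe, at offsets $s-\delta$ and $s+\delta$. Their outputs are the numbers $l^-$ and $l^+$ of the regions on the negative and positive sides. Let $N_0=\O(2^{M/m^2})$ be the number of these regressors. All lie in the balls of their probes. Finally, add $C_2N_0^3$ copies of each point of $Z_l$ with output $l$, where $C_2$ is a large constant.

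Suppose a probe is classified by a threshold and the submodels are the constants $y=l$. The two points of a target cost $0$ if the threshold separates them, and $\ell(l^+-l^-)$ otherwise. Since $2\delta<\rho$, at most one pair per probe is separated. The error on the probes is thus an integer, and it is at least
$$
E_0=\sum_{\rm probes}(\mbox{number of targets}-1)\,\ell(l^+-l^-)\ \leq\ n^2N_0 .
$$
Equality holds if and only if a pair is separated on every probe. We claim that the optimal error is at most $E_0$ if and only if the instance is solvable.

\emph{From a solution to a model.}
If $\sum t_{ij}=0$, the corresponding targets form a vector $\g s\in E$ with $\|\g s\|\leq\epsilon$ and $\Gamma(\g s)=\rho\sum t_{ij}=0$. Proposition~\ref{prop:equation}(i) gives a partition whose walls cross the probes within $\delta/2$ of these targets. For large $C_1$, its parameter $\g\theta$ is so small that each $Z_l$ stays in its region and each probe point lies in one of the two regions of its probe. With the submodels $y=l$, the error is $E_0$.

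\emph{From a model to a solution.}
Suppose the error is at most $E_0$. Because of the repetitions, the residuals on the sets $Z_l$ are at most $e_0=n/(\sqrt{C_2}N_0)$ in absolute value. Some $d+1$ affinely independent points of $Z_l$ share a region. The submodel of that region is then within $\O(e_0)$ of the constant $l$ at all the data. For large $C_2$, different values of $l$ give different regions, which we number accordingly. The bound on the residuals now forces $Z_l\subset R_l$.

By Proposition~\ref{prop:anchors}, the probes are classified by thresholds $\Phi(\g\theta)$ with $\|\g\theta\|\leq\eta$. Replacing the submodels by the constants $l$ changes the error on the probes by $\O(N_0e_0)$, which is less than $1$ for large $C_2$. The new error on the probes is an integer, so it is at most $E_0$. A pair is thus separated on every probe. The selected targets form a vector $\g s\in E$ with $\|\Phi(\g\theta)-\g s\|\leq\delta$. Proposition~\ref{prop:equation}(ii) gives
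$$
\rho\,\Big|\sum t_{ij}\Big|=|\Gamma(\g s)|\leq C(\delta+\epsilon^2)<\rho,
$$
so $\sum t_{ij}=0$.

\emph{Size.}
There are $\O(2^{3M/m^2})$ data, with entries of $\O(M)$ bits. The algorithm thus solves Subset Sum in time $2^{3\gamma M/m^2}\mathrm{poly}(M)$, which gives $\gamma\geq\delta_0m^2/3\geq\delta_0n^2/192$.
\end{proof}

\section{Upper bounds on the exponent}
\label{sec:algo}

In this section, $\ell$ is the squared or absolute loss, and general position is not assumed. For $n\geq4$, the following exponent is smaller than $dn(n-1)/2$. For $d\geq3$, the algorithm thus solves fewer regressions than there are classifications in the worst case \cite{Alon99}.

\begin{theorem}\label{thm:dp}
Problem~\ref{pb:pair} can be solved with $\O\big(N^{d(\lfloor(n+1)^2/4\rfloor-1)}\big)$ linear regressions, and $\O(N)$ further arithmetic operations and table accesses per regression.
\end{theorem}

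\begin{proof}
Let $\mathcal D$ be the family of index sets $\{i:h(\g x_i)>0\}$, where $h$ is affine and vanishes at no $\g x_i$. It has $\O(N^d)$ members, which can be listed with $\O(N^{d+1})$ operations by building the dual arrangement \cite{Edelsbrunner86}.

On the data, a pairwise rule amounts to a choice of $D_{jk}\in\mathcal D$ for each $j<k$, with $D_{kj}$ its complement. The classes $I_j=\bigcap_{k\neq j}D_{jk}$ are disjoint, so they contain all the data if and only if $\sum_j|I_j|=N$. Let $\mathcal E(I)$ be the least error of one affine submodel on $I$, and let $P=1+\sum_i\ell(y_i)$. We minimize
$$
\sum_{j=1}^n\big(\mathcal E(I_j)-P|I_j|\big)
$$
over all choices. A choice that covers the data has value less than $-P(N-1)$, and any other choice has value at least $-P(N-1)$. The minimizers are therefore solutions of Problem~\ref{pb:pair}.

The $j$th term depends only on the pairs that contain $j$. Let $F_j$ be the minimum of the sum of the first $j$ terms, as a function of $(D_{ik})_{i\leq j<k}$. Then $F_0=0$ and
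$$
F_j=\min_{D_{1j},\dots,D_{j-1,j}}\ \big(F_{j-1}+\mathcal E(I_j)-P|I_j|\big).
$$
Tabulating $F_j$ requires a loop over $j(n-j)+j-1\leq\lfloor(n+1)^2/4\rfloor-1$ members of $\mathcal D$. The optimum is $F_n$, and a minimizer is found by backtracking.
\end{proof}

For Problem~\ref{pb:part}, standard tools give bounds of the right order.

\begin{proposition}\label{prop:upper}
Problem~\ref{pb:part} can be solved in time $L^{\O(dn^2)}$, and in time $L^{\O(n)}$ if $d=2$.
\end{proposition}

\begin{proof}
A partition is determined by the functions $h_{jk}$ of the pairs of nonempty regions that share a wall. These pairs form a graph with $e\leq n(n-1)/2$ edges. For $d=2$, the graph is planar and $e\leq3n$.

Fix one of the $\O(1)$ possible graphs. By quantifier elimination, the condition that its $(d+1)e$ coefficients define a partition depends on the signs of $\O(1)$ polynomials, independent of the data (see also \cite{Leon15}). The classification depends on the signs of the $\O(N)$ linear polynomials $h_{jk}(\g x_i)$. The realizable sign vectors of $s$ polynomials of bounded degree in a fixed number $k$ of variables can be listed with $\O(s^{k+1})$ operations on integers of size $\O(L)$ \cite[Ch.~13]{Basu06}. We list them, keep those that describe a partition whose regions contain the data, and solve $n$ regressions for each.
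\end{proof}

Call \emph{optimal exponent} the infimum of the $\gamma\geq1$ for which an algorithm runs in time $\O(L^\gamma)$. Theorems~\ref{thm:pair}--\ref{thm:dp} and Proposition~\ref{prop:upper} combine as follows.

\begin{corollary}
Under Assumption~\ref{ass:eth}, for the squared or absolute loss:
\begin{itemize}
\item[(i)] the optimal exponent of Problem~\ref{pb:pair} is $\Theta(dn^2)$, uniformly over $n\geq4$ and $d\geq10$;
\item[(ii)] the optimal exponent of Problem~\ref{pb:part} is $\Theta(n^2)$ for each fixed $d\geq3$, and $\O(n)$ for $d=2$.
\end{itemize}
\end{corollary}

\section{Conclusions}
\label{sec:conclusions}

Under the Exponential Time Hypothesis and for $d\geq10$, the exponent $dn(n-1)/2$ of \cite{Lauer15} is optimal up to a constant factor for the classifications that its enumeration explores. A quadratic exponent is also necessary for true polyhedral partitions, from dimension three on. Restricting the regions to those of a linear classifier therefore changes the order of the complexity, from a quadratic to a linear exponent in the number of modes.

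The paper does not determine the optimal exponent of Problem~\ref{pb:pair} for $2\leq d\leq9$, nor the joint dependence of that of Problem~\ref{pb:part} on $n$ and $d$. It also leaves open whether the constant $1/4$ in Theorem~\ref{thm:dp} can be lowered. Finally, the hard instances are general regression data, and we do not know whether the same bounds hold for the regressors of a single trajectory.

\end{document}
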